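# EXACT CONVERGENCE RATES OF ITERATED SOFT SHRINKAGE FOR TOTAL VARIATION DEBLURRING OF PERIODIC IMAGES WITH INJECTIVE ANALYTIC BLUR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation deblurring is studied in $L^2$ of the two-dimensional torus, for injective blurs with a real analytic kernel such as the Gaussian. An error bound is proved for all data, with no non-degeneracy assumption: on sublevel sets, the excess of the functional over its minimum controls the fourth power of the $L^1$-distance and the eighth power of the $L^2$-distance to the minimizer. The constant depends on the problem, but these exponents do not. The speed of iterated soft shrinkage (forward-backward splitting) is then determined for constant step sizes and Lipschitz initial values. Convergence is linear if the minimizer is constant. Otherwise the $L^2$-error has the exact order $n^{-1/2}$ if all edges of the minimizer are non-degenerate, and the exact order $n^{-1/6}$ if one of them is degenerate. Both orders occur. The error bound also gives upper bounds in norm for the generalized conditional gradient method and, under the usual source condition, for the regularization error.

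**Key words.** total variation, deblurring, iterated shrinkage, error bound, convergence rates, prescribed curvature

**AMS subject classifications.** 65K10, 49Q20, 65J20, 94A08

## 1. Introduction

The subject of this article is the speed of shrinkage algorithms for total variation problems in function space. On the torus $\Omega=\mathbf R^2/\mathbf Z^2$ we consider the functional

$$\Psi(u)=\frac{\|Ku-f\|^2}{2}+\alpha\,TV(u),\qquad u\in L^2(\Omega), \tag{1.1}$$

where $K$ maps $L^2(\Omega)$ into a real Hilbert space $\mathcal H$, $f\in\mathcal H$, $\alpha>0$, and $TV$ is the isotropic total variation [22]. Our assumptions on $K$ cover the following problems.

*Image deblurring.* Here $Ku=h*u$ with a real analytic kernel $h$ whose Fourier coefficients do not vanish. Periodized Gaussian and Poisson kernels are examples.

*Backwards heat conduction.* Here $K$ maps an initial temperature to the temperature at a positive time, observed on $\Omega$ or on a nonempty open part of it.

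With an $\ell^1$-penalty in place of $TV$, the theory is well developed. Iterated soft shrinkage converges strongly [15], and linearly if $K$ is injective [6]. Bredies and Lorenz [5] proved the rate $n^{-1/2}$ for iterated hard shrinkage. Their argument is that the Bregman distance of the penalty controls the error up to a finite-dimensional space, on which the injectivity of $K$ takes over. They point out that the resulting order of convergence does not depend on $K$, and they name total variation deblurring as a case which their analysis does not reach.

For (1.1), general theory gives weak convergence of forward-backward splitting [13] and rates for the functional values [3]. Rates in norm follow from error bounds [19], but the Bregman distance of $TV$ does not provide one by itself. For the same reason, the standard results of regularization theory are stated in the Bregman distance [7] or as convergence of level lines [9, 20]. The closest results assume non-degeneracy. De Castro, Duval and Petit [16] use strict stability of the edges to prove that the structure of a piecewise constant image is stable under noise. Cristinelli, Iglesias and Walter [14] use related assumptions to prove linear convergence of a fully corrective conditional gradient method. For the analogous problem on spaces of measures, sublinear rates of gradient methods are due to Chizat [11]. Analytic kernels were considered by Garnett, Le and Vese [18], who studied the regularity of level sets and radial minimizers.

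We prove two main results. The first is an error bound for (1.1) which holds for all data, with optimal exponents. The second determines the order of convergence of iterated soft shrinkage from above and below for every nonconstant minimizer. In $L^2$ it is either $n^{-1/2}$ or $n^{-1/6}$. We are not aware of earlier results of either kind for (1.1).

Only two orders appear for the following reason. If an edge is smeared over a width $t$, the Bregman distance may be as small as $t^{2m}$, with $m$ arbitrarily large. The discrepancy, however, detects the second moment of the smeared edge, which has the size $t^2$. The functional therefore grows at least like $t^4$, whatever $m$ is.

Section 2 states the algorithm and the main results. The error bound is proved in §3 and the rates in §4. Section 5 contains consequences, among them rates for the method of [5], and examples.

## 2. An iterative soft shrinkage algorithm

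We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and

$$TV(u)=\sup\Big\{\int_\Omega u\operatorname{div}z\ :\ z\in C^1(\Omega,\mathbf R^2),\ |z|\le1\Big\},\qquad P(F)=TV(1_F).$$

The letters $c,C$ denote positive constants which may change from line to line, and $a_n\asymp b_n$ means $c\,b_n\le a_n\le C\,b_n$ for all $n\ge1$. The following condition is assumed everywhere except in §5.4.

**CONDITION 2.1.** *The operator $K:L^2(\Omega)\to\mathcal H$ is linear and continuous. The range of $K^*$ consists of real analytic functions and is dense in $C^1(\Omega)$.*

*Remark 2.2.* Let $Ku$ be the restriction of $h*u$ to a nonempty open set, where $0<|\hat h(k)|\le Ce^{-c|k|}$ for $k\in\mathbf Z^2$. Then the range of $K^*$ consists of analytic functions. If a distribution $T$ annihilates this range, the analytic function $h*T$ vanishes on an open set, and so $T=0$. Hence the examples of §1 satisfy Condition 2.1.

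Under Condition 2.1, $K$ is injective. The closed graph theorem, duality, and the Poincaré–Sobolev inequality together with $K1\ne0$ give, in this order,

$$\|K^*\omega\|_{C^1}\le C\|\omega\|,\qquad \|Ku\|\le C\|u\|_1,\qquad \|u\|_2\le C\big(TV(u)+\|Ku\|\big). \tag{2.1}$$

Thus $\Psi$ has bounded sublevel sets and a unique minimizer $u^*$. We set

$$r(u)=\Psi(u)-\Psi(u^*),\qquad \eta=\alpha^{-1}K^*(f-Ku^*)\in\partial TV(u^*).$$

The role of soft shrinkage is played by the denoising operator

$$\mathbf S_\beta(v)=\operatorname*{argmin}_{u\in L^2(\Omega)}\ \frac{\|u-v\|_2^2}{2}+\beta\,TV(u).$$

**ALGORITHM 2.3.**

1. **Initialization.** Choose a Lipschitz function $u^0$ and a step size $0<s<2/\|K\|^2$.
2. **Iteration.** For $n\ge0$ set $u^{n+1}=\mathbf S_{s\alpha}\big(u^n-sK^*(Ku^n-f)\big)$.

We shall see in Lemma 3.3 that $u^*$ is locally constant outside finitely many disjoint smooth closed curves. Let $\Gamma$ be such a curve across which $u^*$ jumps, and let $\nu$ be its unit normal pointing to the smaller value. The Jacobi operator of $\Gamma$ is

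$$\mathcal L_\Gamma\psi=-\psi''-(\eta^2+\partial_\nu\eta)\psi, \tag{2.2}$$

with derivatives taken in arc length. Its smallest eigenvalue $\mu_\Gamma$ is nonnegative. We call $\Gamma$ *degenerate* if $\mu_\Gamma=0$; the case $\mu_\Gamma>0$ is the strict stability used in [16]. Put

$$\sigma=\begin{cases}2&\text{if $u^*$ jumps across a degenerate curve,}\\ 1&\text{otherwise.}\end{cases} \tag{2.3}$$

**THEOREM 2.4.** *Assume Condition 2.1. For all $f\in\mathcal H$, $\alpha>0$ and $L>0$ there is a $C>0$ such that*

$$r(u)\le L\quad\Rightarrow\quad \|u-u^*\|_1^{2\sigma}+\|u-u^*\|_2^{4\sigma}\le C\,r(u). \tag{2.4}$$

*In particular, the exponents $4$ and $8$ are admissible for all data. If $u^*$ is not constant, neither exponent in* (2.4) *can be lowered.*

**THEOREM 2.5.** *Assume Condition 2.1, let $f\in\mathcal H$ and $\alpha>0$, and let $\{u^n\}$ be generated by Algorithm 2.3.*

1. *If $u^*$ is constant, then $\|u^n-u^*\|_2\le Ce^{-cn}$.*
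2. *If $u^*$ is not constant and $\sigma=1$, then*
$$\|u^n-u^*\|_2\asymp n^{-1/2},\qquad \|u^n-u^*\|_1\asymp n^{-1},\qquad r(u^n)\asymp n^{-2}.$$
3. *If $\sigma=2$, then*
$$\|u^n-u^*\|_2\asymp n^{-1/6},\qquad \|u^n-u^*\|_1\asymp n^{-1/3},\qquad r(u^n)\asymp n^{-4/3}.$$

*The constants depend on $K$, $f$, $\alpha$, $s$ and $u^0$.*

We first prove (2.4) by treating one level set at a time. This gives all upper bounds. The lower bounds come from estimating how fast the iterates can steepen at an edge.

Replacing $K,f,s$ by $\alpha^{-1/2}K$, $\alpha^{-1/2}f$, $\alpha s$ changes neither the iterates nor $\eta$. From now on $\alpha=1$ unless stated otherwise.

## 3. Growth analysis of the total variation

In this section $u^*\in BV(\Omega)$ is any function which satisfies

$$\eta=K^*\omega\in\partial TV(u^*)\quad\text{for some }\omega\in\mathcal H. \tag{3.1}$$

This means that $\int\eta u\le TV(u)$ for all $u$, with equality for $u=u^*$. In particular $\int\eta=0$. Define

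$$R(u)=TV(u)-\int_\Omega\eta u,\qquad J(F)=P(F)-\int_F\eta,\qquad \mathcal E=\{E\subset\Omega: J(E)=0\},$$

where sets are identified up to null sets. The functional $R$ is the Bregman distance at $u^*$. We have $J\ge0$ and $\emptyset,\Omega\in\mathcal E$, and the coarea formula gives

$$R(u)=\int_{\mathbf R}J(\{u>\lambda\})\,d\lambda. \tag{3.2}$$

For $\theta\in C(\Omega)$, a minimizer of $F\mapsto P(F)-\int_F\theta$ is called *$\theta$-minimal*. So $\mathcal E$ is the family of $\eta$-minimal sets. We use the following standard facts on almost minimal boundaries, see [21, Part III] and [1, Theorem 4.2]. The curvature $\kappa$ is taken to be positive for disks.

**PROPOSITION 3.1.**

1. *A $\theta$-minimal set has an open representative of class $C^2$. Its boundary consists of finitely many disjoint closed curves, on which $\kappa=\theta$.*
2. *Let $\theta_k\to\eta$ uniformly and let $F_k$ be $\theta_k$-minimal. Then a subsequence converges in $L^1$ to some $E\in\mathcal E$. Along it, $F_k$ is eventually obtained from $E$ by moving $\partial E$ to a normal graph $\{x+\psi_k(x)\nu_E(x)\}$, and $\psi_k\to0$ in $C^1(\partial E)$.*

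### 3.1. Edges

An *edge* is a connected component $\Gamma$ of the boundary of some $E\in\mathcal E$, oriented by the outer normal $\nu$ of $E$. We define $\mathcal L_\Gamma$ and $\mu_\Gamma$ by (2.2). Let $\gamma:S\to\Gamma$ be a parametrization by arc length, where $S$ is a circle. The eigenvalue $\mu_\Gamma$ is simple and has a positive eigenfunction $\phi$ with $\int_S\phi^2=1$.

The next two lemmas are preparatory. The first is the usual Lyapunov–Schmidt reduction; see [12] for its use in isoperimetric problems.

**LEMMA 3.2.** *Every edge $\Gamma$ satisfies $\mu_\Gamma\ge0$. There are $\rho>0$, an analytic function $g$ with $g(0)=0$ and $g'(0)=\mu_\Gamma$, and a smooth diffeomorphism*

$$X(y,t)=\gamma(y)+\psi_t(y)\nu(y),\qquad \psi_0=0,\quad \partial_t\psi_t>0,$$

*from $S\times[-\rho,\rho]$ onto a closed neighborhood of $\Gamma$, such that the leaves $\Gamma^t=X(S,t)$ satisfy*

$$\kappa-\eta=g(t)\phi(y). \tag{3.3}$$

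*If the normal graph of $\psi\in C^2(S)$ has curvature $\eta$ and $\|\psi\|_{C^1}$ is small enough, then $\psi=\psi_t$ and $g(t)=0$ for $t=\int_S\psi\phi$.*

*Proof.* The curve $\gamma$ solves the differential equation $\kappa=\eta$, so it is analytic. Let $\mathcal M(\psi)$ be the function $\kappa-\eta$ along the normal graph of $\psi$. The map $\mathcal M:C^2(S)\to C(S)$ is analytic near $0$, with $\mathcal M(0)=0$ and $\mathcal M'(0)=\mathcal L_\Gamma$. If $\Gamma$ is moved to the graph of $t\phi$, the derivative of $J$ in $t$ is $\mu_\Gamma t+O(t^2)$. Hence $\mu_\Gamma\ge0$, and all other eigenvalues are positive.

It follows that $(\psi,g)\mapsto(\mathcal M(\psi)-g\phi,\int_S\psi\phi)$ has an invertible derivative at $(0,0)$. By the analytic inverse function theorem, $(0,t)$ has a locally unique preimage $(\psi_t,g(t))$, which is analytic in $t$. Its derivative at $t=0$ is $(\phi,\mu_\Gamma)$. Equation (3.3) is an ordinary differential equation for $\psi_t$, so $X$ is smooth. Since $\phi>0$, it is a diffeomorphism for small $\rho$.

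Finally, solving $\mathcal M(\psi)=0$ for $\psi''$ shows that a solution which is small in $C^1$ is small in $C^2$. The last claim then follows from local uniqueness. ∎

Let $j=|\det DX|$, and let $E^t$ be the set obtained from $E$ by moving $\Gamma$ to $\Gamma^t$. For small $|t|$, the first variation formula shows that $G(t)=J(E^t)$ satisfies

$$G(0)=0,\qquad G'(t)=g(t)\int_S\phi(y)j(y,t)\,dy. \tag{3.4}$$

**LEMMA 3.3.** *The family $\mathcal E$ is finite. Two edges are either disjoint or equal as oriented curves. For each edge there are an integer $m\ge1$ and a number $g_0>0$ with*

$$g(t)=g_0t^{2m-1}\big(1+O(t)\big), \tag{3.5}$$

*and the edge is degenerate if and only if $m\ge2$. The function $u^*$ belongs to the finite-dimensional space $V$ of functions which are locally constant outside the edges.*

*Proof.* By Proposition 3.1, $\mathcal E$ is compact in $L^1$, and so is the set $\mathcal E'$ of its accumulation points. If $E\in\mathcal E'$, then Proposition 3.1 and Lemma 3.2 show that the zeros of $g$ accumulate at $0$ for some edge of $E$. For this edge $g\equiv0$.

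Conversely, if $g\equiv0$ for an edge of some $E\in\mathcal E$, then (3.4) gives $E^t\in\mathcal E$, and hence $E^t\in\mathcal E'$, for all small $|t|$. As $|E^t|>|E|$ for $t>0$, no element of $\mathcal E'$ has maximal area. Therefore $\mathcal E'$ is empty, $\mathcal E$ is finite, and $g\not\equiv0$ for every edge. Now (3.4) and $G\ge0$ imply (3.5), and $g'(0)=\mu_\Gamma$ gives the statement on degeneracy.

Let $E,F\in\mathcal E$ and $x\in\partial E\cap\partial F$. The inequality

$$P(E\cap F)+P(E\cup F)\le P(E)+P(F) \tag{3.6}$$

and $J\ge0$ show that $E\cap F,E\cup F\in\mathcal E$ and that (3.6) is an equality. So $E\cap F$ has no corner at $x$, which means $\nu_E(x)=\pm\nu_F(x)$.

Suppose that the normals are opposite. Then $E\cap F$ has density $0$ and $E\cup F$ has density $1$ at $x$, so neither set has boundary near $x$. Since (3.6) also holds for the perimeter measures, it is then strict, a contradiction. Thus the normals agree, and the two edges coincide by uniqueness for the equation $\kappa=\eta$.

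Finally, $R(u^*)=0$ and (3.2) show that almost all sets $\{u^*>\lambda\}$ belong to $\mathcal E$. Hence $u^*\in V$. ∎

We denote the edges by $\Gamma_1,\dots,\Gamma_N$ and attach the index $i$ to the associated objects. Since almost all superlevel sets of $u^*$ are in $\mathcal E$, the function $u^*$ can only jump downwards in the direction of $\nu$. It need not jump across every edge. The number $\sigma$ is defined by (2.3).

The next lemma provides a measurement which detects the square of the displacement of an edge. Second moments are used in a similar way for overfitted mixture models [10].

**LEMMA 3.4.** *There is a $\zeta$ in the range of $K^*$ which is orthogonal to $V$ and for which the functions*

$$Z_i(t)=\int_0^t\!\!\int_{S_i}\zeta\big(X_i(y,t')\big)j_i(y,t')\,dy\,dt'$$

*satisfy $Z_i'(0)=0$ and $Z_i''(0)=2$ for all $i$.*

*Proof.* We prescribe finitely many continuous linear functionals of $\zeta\in C^1(\Omega)$: the integrals over the components of $\Omega\setminus\bigcup_i\Gamma_i$, and the numbers $Z_i'(0)$ and $Z_i''(0)$. These are linearly independent. To see this, test a vanishing linear combination first with functions supported away from the edges. Then test with functions supported near $\Gamma_i$ which equal $t$ close to $\Gamma_i$, and finally with such functions which equal $1$ there. So the functionals map $C^1(\Omega)$ onto a Euclidean space, and they also map every dense subspace onto it. ∎

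We now fix $\rho$ so small that the following hold. The tubes $U_i=X_i(S_i\times(-\rho,\rho))$ have disjoint closures. On $[-\rho,\rho]$, each $g_i$ is increasing and

$$|g_i(t)|\ge c|t|^{2m_i-1},\qquad |g_i'(t)|\le C|t|^{2m_i-2},\qquad Z_i(t)\ge t^2/2. \tag{3.7}$$

On $U_i$ we denote the second coordinate by $\tau$ and the unit normal field of the leaves by $\nu$. Then (3.3) reads $\operatorname{div}\nu-\eta=g_i(\tau)\phi_i$.

### 3.2. Sets of small energy

For a measurable set $F$, let $d(F)=\min_{E\in\mathcal E}|F\triangle E|$. Let $E(F)$ be the first minimizer in a fixed enumeration of $\mathcal E$. Since $P(F)\le J(F)+\|\eta\|_1$, compactness in $BV$ shows that

$$J(F)\to0\quad\Rightarrow\quad d(F)\to0. \tag{3.8}$$

The next proposition says that, up to an error $\sqrt{J(F)}$, the set $F$ arises from $E(F)$ by sliding the edges along their leaves. We use the leaves as a quantitative calibration, in the spirit of [17].

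**PROPOSITION 3.5.** *There are $\varepsilon_0,C>0$ with the following property. Let $J(F)\le\varepsilon_0$, $E=E(F)$ and $I=\{i:\Gamma_i\subset\partial E\}$. Then there are numbers $t_i\in[-\rho/2,\rho/2]$, $i\in I$, such that the set $E^t$, obtained by moving each $\Gamma_i$ to $\Gamma_i^{t_i}$, satisfies*

$$|F\triangle E^t|\le C\sqrt{J(F)},\qquad \sum_{i\in I}|t_i|^{2m_i}\le C\,J(F). \tag{3.9}$$

*Proof.* Only the tubes with $i\in I$ are used in this proof. Choose $\chi\in C_c^\infty(-\rho,\rho)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\rho/2,\rho/2]$. Let $z=\chi(\tau)\nu$ on the tubes and $z=0$ elsewhere. With $v=1_F-1_E$ and $W=\{|\tau|<\rho/2\}$, put

$$Q=\int_{\partial^*F}(1-z\cdot\nu_F),\qquad A=\int_{\Omega\setminus W}|v|,\qquad B=\int_W|v|\,|g(\tau)|\,\phi .$$

Here $\partial^*F$ is the reduced boundary and $\nu_F$ its outer normal. From $\int_E\operatorname{div}z=P(E)=\int_E\eta$ we get

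$$J(F)=Q+\int_\Omega v\,(\operatorname{div}z-\eta).$$

On the tubes $E=\{\tau<0\}$, so $v\,g(\tau)\ge0$ there. Consequently

$$Q+B\le J(F)+CA. \tag{3.10}$$

To absorb $A$, choose a smooth $\chi_1:\Omega\to[0,1]$ which vanishes on $\{|\tau|\le\rho/4\}$ and equals $1$ outside $W$. The integral of $|v|$ over the support of $\chi_1$ is at most $A+CB$. As $\int_E\operatorname{div}(\chi_1z)=0$, we find

$$\int_{\partial^*F}\chi_1\le Q+\int_\Omega v\operatorname{div}(\chi_1z)\le C(Q+A+B).$$

Since $\chi_1$ vanishes near $\partial E$, this gives $\|\chi_1v\|_{BV}\le C(Q+A+B)$. By the embedding of $BV$ into $L^2$,

$$A\le\|\chi_1v\|_1\le d(F)^{1/2}\|\chi_1v\|_2\le C\,d(F)^{1/2}(Q+A+B).$$

For small $\varepsilon_0$, this estimate together with (3.8) and (3.10) yields

$$Q+A+B\le2J(F). \tag{3.11}$$

Now fix $i\in I$ and consider $b=1_F\circ X_i$ on $S_i\times(-\rho/2,\rho/2)$. In $W$ we have $1-z\cdot\nu_F=|\nu-\nu_F|^2/2$. Since $\partial_yX_i\perp\nu$, the total mass of $|D_yb|$ is at most

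$$C\int_{\partial^*F\cap W}|\nu-\nu_F|\le C\sqrt{Q\,P(F)}\le C\sqrt{J(F)}.$$

The positive part of $D_tb$ is carried by the points where $\nu_F\cdot\partial_tX_i<0$. At these points $|\nu-\nu_F|\ge c$, because $\nu\cdot\partial_tX_i\ge c$. So the positive part has mass at most $CQ$.

We apply the slicing theorem for $BV$ functions [2, §3.11]. A slice $b(y,\cdot)$ which is not nonincreasing has an upward jump of height one. Such $y$ therefore form a set of measure at most $CQ$, which is less than half the length of $S_i$ if $\varepsilon_0$ is small. Slicing in the other direction gives

$$\int|b(y,t)-b(y_0,t)|\,dt\le C\sqrt{J(F)}\qquad\text{for almost all }(y,y_0). \tag{3.12}$$

By Chebyshev's inequality we can choose $y_0$ such that $b(y_0,\cdot)$ is nonincreasing, (3.12) holds for almost all $y$, and

$$\int|b(y_0,t)-1_{\{t<0\}}|\,|g_i(t)|\,dt\le CB.$$

Then $b(y_0,\cdot)=1_{\{t<t_i\}}$ for some $|t_i|\le\rho/2$. The last estimate, (3.7) and (3.11) give $|t_i|^{2m_i}\le CJ(F)$. Integrating (3.12) in $y$, summing over $i$ and adding $A$ gives the first estimate in (3.9). ∎

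### 3.3. The error bound

We now integrate over the levels. As in [5], the injectivity of $K$ controls a finite-dimensional remainder. The test function $\zeta$ controls the sliding of degenerate edges.

**THEOREM 3.6.** *Assume Condition 2.1 and* (3.1), *and put $\Delta(u)=\|K(u-u^*)\|+\sqrt{R(u)}$. For each $L>0$ there is a $C>0$ such that*

$$\Delta(u)\le L\quad\Rightarrow\quad\|u-u^*\|_1^{\sigma}+\|u-u^*\|_2^{2\sigma}\le C\,\Delta(u).$$

*Proof.* Write $\Delta=\Delta(u)$ and $F_\lambda=\{u>\lambda\}$. Note that $R(u)\le L\Delta$ and that

$$TV(u)=R(u)+TV(u^*)+\langle\omega,K(u-u^*)\rangle\le C. \tag{3.13}$$

We have $E(F_\lambda)=\emptyset$ for large $\lambda$ and $E(F_\lambda)=\Omega$ for large $-\lambda$. So

$$\tilde u=\int_{\mathbf R}\big(1_{E(F_\lambda)}-1_{\{\lambda<0\}}\big)\,d\lambda$$

is a well-defined element of $V$. Minkowski's inequality gives

$$\|u-\tilde u\|_p\le\int_{\mathbf R}d(F_\lambda)^{1/p}\,d\lambda,\qquad p=1,2. \tag{3.14}$$

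As $K$ is injective on $V$, (2.1) gives

$$\|\tilde u-u^*\|_2\le C\|K(\tilde u-u^*)\|\le C\Delta+C\|u-\tilde u\|_1. \tag{3.15}$$

Let $\Lambda$ be the set of levels with $P(F_\lambda)>2J(F_\lambda)$. We use the isoperimetric inequality $\min\{|F|,|\Omega\setminus F|\}\le CP(F)^2$ twice. For $\lambda\notin\Lambda$ it gives $d(F_\lambda)\le d(F_\lambda)^{1/2}\le CJ(F_\lambda)$. For $\lambda\in\Lambda$ it gives $P(F_\lambda)/2<\int_{F_\lambda}\eta\le CP(F_\lambda)^2$, hence $P(F_\lambda)\ge c$. By (3.2), (3.13) and the coarea formula,

$$\int_{\mathbf R\setminus\Lambda}d(F_\lambda)^{1/p}\,d\lambda\le C\Delta,\qquad|\Lambda|\le C,\qquad\int_\Lambda\sqrt{J(F_\lambda)}\,d\lambda\le C\Delta. \tag{3.16}$$

*The case $\sigma=2$.* In the situation of Proposition 3.5, Lemma 3.4 and (3.7) show

$$\frac12\sum_{i\in I}t_i^2\le\sum_{i\in I}Z_i(t_i)=\int_{E^t}\zeta\le\int_F\zeta+C\sqrt{J(F)}.$$

Since $d(F)\le C\sqrt{J(F)}+C\sum_i|t_i|$, we obtain

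$$c\,d(F)^2\le\int_F\zeta+C\sqrt{J(F)}. \tag{3.17}$$

After enlarging $C$, this also holds if $J(F)>\varepsilon_0$. Because $\zeta$ is orthogonal to $V$ and lies in the range of $K^*$,

$$\Big|\int_F\zeta\Big|\le C\,d(F),\qquad \int_{\mathbf R}\int_{F_\lambda}\zeta\;d\lambda=\int_\Omega\zeta\,(u-u^*)\le C\Delta .$$

Integrating (3.17) over $\Lambda$ and using (3.16), we get $\int_\Lambda d(F_\lambda)^2\,d\lambda\le C\Delta$. Hölder's inequality, (3.14) and (3.16) now give $\|u-\tilde u\|_p\le C\Delta^{1/(2p)}$. The claim follows with (3.15).

*The case $\sigma=1$.* Degenerate edges may exist, but $u^*$ does not jump across them. Let $T$ be the set of levels for which $\partial E(F_\lambda)$ contains a degenerate edge. Each edge has only one orientation, so the jump of $\tilde u$ across $\Gamma_i$ equals the measure of $\{\lambda:\Gamma_i\subset\partial E(F_\lambda)\}$. The jumps are linear functionals on $V$, and therefore

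$$|T|\le C\|\tilde u-u^*\|_2. \tag{3.18}$$

For $\lambda\notin T$ we have $d(F_\lambda)\le C\sqrt{J(F_\lambda)}$. This follows from (3.9) if $J(F_\lambda)\le\varepsilon_0$ and is trivial otherwise. For $\lambda\in T$ we use that, by (3.8), $d\le\varepsilon+C_\varepsilon J$ for every $\varepsilon>0$. With (3.14), (3.16) and (3.18),

$$\|u-\tilde u\|_1\le C'_\varepsilon\Delta+C\varepsilon\|\tilde u-u^*\|_2,$$

where $C$ does not depend on $\varepsilon$. For small $\varepsilon$, this and (3.15) show that $\|u-\tilde u\|_1$, $\|\tilde u-u^*\|_2$ and $|T|$ are at most $C\Delta$. Finally we use (3.14) with $p=2$, the bound $d\le1$ on $T$, and the Cauchy–Schwarz inequality on $\Lambda\setminus T$. This gives $\|u-\tilde u\|_2\le C\Delta^{1/2}$. ∎

For the minimizer of (1.1), condition (3.1) holds with $\omega=f-Ku^*$, and

$$r(u)=R(u)+\frac{\|K(u-u^*)\|^2}{2}. \tag{3.19}$$

Thus $\Delta(u)^2\le3r(u)$, and Theorem 3.6 proves (2.4). The optimality of the exponents is shown at the end of §4.

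## 4. Convergence rates for iterated soft shrinkage

Let $\{u^n\}$ be generated by Algorithm 2.3, and set

$$r_n=r(u^n),\qquad w_n=u^n-u^{n-1},\qquad e_n=-K^*K(u^n-u^*).$$

The optimality condition for the shrinkage step is

$$\theta_n:=\eta+e_{n-1}-w_n/s\ \in\ \partial TV(u^n),\qquad n\ge1. \tag{4.1}$$

The upper bounds follow from the error bound by a standard argument, compare [19].

**LEMMA 4.1.** *We have $r_n\le Cn^{-2\sigma/(2\sigma-1)}$. If $u^*$ is constant, then $\|u^n-u^*\|_2\le Ce^{-cn}$.*

*Proof.* From (4.1) and the expansion of the quadratic term,

$$r_{n-1}-r_n\ge\Big(\frac1s-\frac{\|K\|^2}{2}\Big)\|w_n\|_2^2. \tag{4.2}$$

So the iterates stay in a sublevel set. Moreover $K^*Kw_n-w_n/s\in\partial\Psi(u^n)$. Convexity and (2.4) give

$$r_n\le C\|w_n\|_2\|u^n-u^*\|_2\le C\|w_n\|_2\,r_n^{1/(4\sigma)}.$$

With $\beta=1-1/(2\sigma)$ we obtain $r_{n-1}\ge r_n(1+c\,r_n^\beta)$. Since $r_n\le r_0$, this implies $r_n^{-\beta}-r_{n-1}^{-\beta}\ge c$ as long as $r_n>0$. Summation proves the first claim.

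If $u^*$ is constant, the identity in (3.13) and (3.19) give $TV(u^n-u^*)\le C\sqrt{r_n}$. Then $\|u^n-u^*\|_2\le C\sqrt{r_n}$ by (2.1), and the same argument yields $r_{n-1}\ge(1+c)r_n$. ∎

We turn to lower bounds. The operator $\mathbf S_\beta$ is order preserving and commutes with the addition of constants (see, e.g., [8]). Hence it is nonexpansive in $L^\infty$. Equivalently,

$$\|v-v'\|_\infty\le\|v-v'+\beta(\theta-\theta')\|_\infty\quad\text{for }\theta\in\partial TV(v),\ \theta'\in\partial TV(v'),\ \beta>0. \tag{4.3}$$

As $\mathbf S_\beta$ also commutes with translations, it does not increase Lipschitz constants. The functions $K^*(Ku^n-f)$ are bounded in $C^1$, so

$$\operatorname{Lip}(u^n)\le C(n+1). \tag{4.4}$$

Assume now that $u^*$ is not constant. Fix an edge $\Gamma$ across which $u^*$ jumps, and choose it degenerate if $\sigma=2$. We drop its index and write $\hat u^n=u^n\circ X$. Let $M_n$ be the Lipschitz constant of $\hat u^n(y,t)$ with respect to $t\in(-\rho,\rho)$, taken uniformly in $y$.

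**LEMMA 4.2.** *For $p=1,2$ we have $\|u^n-u^*\|_p^p\ge c/(1+M_n)$.*

*Proof.* Let $a_0>0$ be the height of the jump. For $0<t<c/(1+M_n)$, the values of $\hat u^n$ at $(y,t)$ and $(y,-t)$ differ by at most $a_0/2$. So the error is at least $a_0/4$ at one of these two points. Integrate over $y$ and $t$. ∎

For $\sigma=1$, this lemma and (4.4) give the required lower bounds. For $\sigma=2$ we have to improve $M_n\le Cn$ to $M_n\le Cn^{1/3}$. The idea is that sliding along the leaves of a degenerate edge is almost a symmetry of the problem, so it can take the place of the translations. This requires precise control of all level lines near $\Gamma$.

Up to and including Proposition 4.5, we assume $\sigma=2$, so $m\ge2$, and we write $\varepsilon_n=n^{-2/3}$. By Lemma 4.1, (2.1), (2.4) and (3.19),

$$r_n\le Cn^{-4/3},\qquad\|e_n\|_{C^1}\le C\varepsilon_n,\qquad\|u^n-u^*\|_1\le Cn^{-1/3}. \tag{4.5}$$

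The second estimate of the next lemma is a discrete form of the regularizing effect of homogeneous evolutions found by Bénilan and Crandall [4].

**LEMMA 4.3.** *We have $\|w_n\|_2\le Cn^{-7/6}$ and $\|w_n\|_\infty\le C\varepsilon_n$. In particular, $\|\theta_n-\eta\|_\infty\le C\varepsilon_n$.*

*Proof.* Since $\mathbf S_s$ is nonexpansive in $L^2$,

$$\|w_{n+1}\|_2^2\le\|w_n-sK^*Kw_n\|_2^2\le\|w_n\|_2^2-s\big(2-s\|K\|^2\big)\|Kw_n\|^2.$$

So $\|w_n\|_2$ is nonincreasing, and (4.2) gives $n\|w_{2n}\|_2^2\le Cr_n$. This proves the first estimate. The displayed inequality also gives $\sum_{k\ge n}\|Kw_k\|^2\le Cn^{-7/3}$. By the Cauchy–Schwarz inequality on dyadic blocks,

$$\sum_{k=1}^nk\,\|Kw_k\|\le Cn^{1/3}. \tag{4.6}$$

Apply (4.3) with $v=u^n$, $\theta=\theta_n$, $v'=0$, $\theta'=\eta$ and $\beta=s$. This gives $\|u^n\|_\infty\le\|u^{n-1}+se_{n-1}\|_\infty$, hence $\|u^n\|_\infty\le Cn^{1/3}$.

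Next put $q_n=nw_n-u^n$. Then

$$q_{n+1}=nu^{n+1}-(n+1)u^n=q_n+n(w_{n+1}-w_n).$$

The subdifferential of $TV$ does not change if its argument is multiplied by a positive number. We may therefore apply (4.3) with $v=nu^{n+1}$, $\theta=\theta_{n+1}$, $v'=(n+1)u^n$, $\theta'=\theta_n$ and $\beta=ns$. The result is

$$\|q_{n+1}\|_\infty\le\|q_n+ns(e_n-e_{n-1})\|_\infty\le\|q_n\|_\infty+Cn\|Kw_n\|.$$

By (4.6), $\|q_n\|_\infty\le Cn^{1/3}$. Since $w_n=(q_n+u^n)/n$, the second estimate follows. The last one follows from (4.1) and (4.5). ∎

Along the curve $y\mapsto X(y,\xi(y))$, the function $\kappa-\eta$ has the form

$$\mathcal N[\xi]=-a(y,\xi,\xi')\,\xi''+b(y,\xi,\xi'),\qquad a>0,\quad b(y,t,0)=g(t)\phi(y), \tag{4.7}$$

with smooth $a$ and $b$. The last identity is (3.3).

**LEMMA 4.4.** *There is an $n_0$ such that the following holds for $n\ge n_0$. The function $\hat u^n$ is nonincreasing in $t$. It has a constant value $\lambda_n^+$ for $t\le-\rho/2$ and a constant value $\lambda_n^-$ for $t\ge\rho/2$. For each $\lambda\in(\lambda_n^-,\lambda_n^+)$ there is a $\xi_\lambda\in C^2(S)$ on whose graph*

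$$u^n=\lambda,\qquad\mathcal N[\xi_\lambda]=\theta_n-\eta. \tag{4.8}$$

*With $C$ independent of $n$ and $\lambda$,*

$$|\xi_\lambda'|+|\xi_\lambda''|\le C\varepsilon_n,\qquad|\xi_\lambda|^{2m-2}\le C\varepsilon_n. \tag{4.9}$$

*Proof. Step 1: The level lines are graphs.* The function $\theta_n$ is continuous by (4.4). By (4.1) and the coarea formula, $\{u^n>\lambda\}$ is $\theta_n$-minimal for almost all $\lambda$. By lower semicontinuity this holds for all $\lambda$.

We have $\theta_n\to\eta$ uniformly. Proposition 3.1, applied to arbitrary sequences of levels, shows that for large $n$ each of these sets is a $C^1$-small deformation of an element of $\mathcal E$. Up to a null set, its intersection with the tube of $\Gamma$ is therefore empty, the whole tube, or a subgraph $\{t<\xi_\lambda(y)\}$. Moreover, $\|\xi_\lambda\|_{C^1}\to0$ as $n\to\infty$, uniformly in $\lambda$. Since $u^n$ is continuous, all claims up to (4.8) follow.

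*Step 2: The level lines are almost leaves.* Write $\xi=\xi_\lambda$. By Lemma 4.3, $|\mathcal N[\xi]|\le C\varepsilon_n$. Evaluating (4.7) at a maximum and at a minimum of $\xi$ gives $g(\max\xi)\le C\varepsilon_n$ and $g(\min\xi)\ge-C\varepsilon_n$. As $g$ is increasing,

$$|g(\xi)|\le C\varepsilon_n. \tag{4.10}$$

Now (4.7) yields $|\xi''|\le C|\xi'|+C\varepsilon_n$. Since $\xi'$ has a zero, Gronwall's lemma proves the first estimate in (4.9).

*Step 3: The position of the level lines.* Let $\lambda_0$ be the mean of the two values of $u^*$ at $\Gamma$. By (4.5), it lies in $(\lambda_n^-,\lambda_n^+)$ for large $n$. Between $\Gamma$ and the graph of $\xi_{\lambda_0}$, the error $|u^n-u^*|$ is at least half the jump. So (4.5) shows that $\xi_{\lambda_0}$ takes a value $t_0$ with $|t_0|\le C_0n^{-1/3}$, where we may assume $C_0\ge1$.

Let $t_1$ be any value of $\xi_\lambda$. If $|t_1|\le4C_0n^{-1/3}$, then $|t_1|^{2m-2}\le C\varepsilon_n$ because $m\ge2$. We may therefore assume

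$$|t_0|\le|t_1|/4,\qquad|t_1|\ge n^{-1/3}. \tag{4.11}$$

For a graph $\xi$ in the tube, let $\mathcal J_\theta(\xi)$ be its length minus the integral of $\theta$ over the part of the tube below it. Both $\xi_\lambda$ and $\xi_{\lambda_0}$ minimize $\mathcal J_{\theta_n}$, because the corresponding sets are $\theta_n$-minimal. With $\bar\xi=(\xi_\lambda+\xi_{\lambda_0})/2$ we get

$$\mathcal J_{\theta_n}(\xi_\lambda)+\mathcal J_{\theta_n}(\xi_{\lambda_0})-2\mathcal J_{\theta_n}(\bar\xi)\le0. \tag{4.12}$$

By Step 2, the three graphs are within $C\varepsilon_n$ in $C^1$ of the constants $t_1$, $t_0$ and $\bar t=(t_0+t_1)/2$. In particular $|\xi_\lambda-\xi_{\lambda_0}|\le C|t_1|$. We split the left side of (4.12) according to $\theta_n=\eta+e_{n-1}-w_n/s$.

The first variation of $\mathcal J_\eta$ at a constant $t$ has the density $g(t)\phi j$. By (4.10) and the monotonicity of $g$, it is $O(\varepsilon_n)$ at $t_1$, $t_0$ and $\bar t$. By Taylor's formula, the contribution of $\mathcal J_\eta$ is at least

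$$G(t_1)+G(t_0)-2G(\bar t)-C\varepsilon_n^2\ \ge\ c\,t_1^{2m}-C\varepsilon_n^2$$

for large $n$. Here we used that $G(t)$ is asymptotic to a positive multiple of $t^{2m}$, that $|\bar t|\le5|t_1|/8$, and that $t_1$ is small by Step 1.

The contribution of $e_{n-1}$ is an integral over $y$ of second differences of the functions $t\mapsto\int_0^t(e_{n-1}\circ X)\,j\,dt'$. By (4.5), its modulus is at most $C\varepsilon_nt_1^2$.

The contribution of $w_n$ involves only the region between the two level lines, which has area at most $C|t_1|$. Its modulus is at most $C|t_1|^{1/2}\|w_n\|_2$. Altogether, with Lemma 4.3 and (4.11),

$$c\,t_1^{2m}\le C\big(\varepsilon_n^2+\varepsilon_nt_1^2+|t_1|^{1/2}n^{-7/6}\big)\le C\varepsilon_nt_1^2 .$$

This is the second estimate in (4.9). ∎

We can now bound the slope by comparing two level lines at the point where they are closest. For denoising, this device was used in [8].

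**PROPOSITION 4.5.** *For $n>n_0$ we have $M_n\le M_{n-1}+C\varepsilon_n$. Consequently $M_n\le Cn^{1/3}$ for all $n\geq 1$.*

*Proof.* Let $\lambda_n^-<\lambda'<\lambda<\lambda_n^+$. Then $\xi_{\lambda'}>\xi_\lambda$. Let $l>0$ be the minimum of $\xi_{\lambda'}-\xi_\lambda$, attained at $y$, and put

$$t=\xi_\lambda(y),\qquad p=\xi_\lambda'(y)=\xi_{\lambda'}'(y),\qquad q=\xi_\lambda''(y)\le\xi_{\lambda'}''(y).$$

For $t'\in[t,t+l]$, (4.7), (3.7) and (4.9) give

$$\big|-\partial_ta(y,t',p)\,q+\partial_tb(y,t',p)\big|\le C\big(|q|+|p|+|g'(t')|\big)\le C\varepsilon_n.$$

Since $a>0$, it follows that

$$\mathcal N[\xi_{\lambda'}](y)-\mathcal N[\xi_\lambda](y)\le C\varepsilon_nl .$$

Let $x=X(y,t)$ and $x'=X(y,t+l)$. By (4.8) and (4.1), the left side equals

$$e_{n-1}(x')-e_{n-1}(x)+\frac{\lambda-\lambda'}{s}-\frac{u^{n-1}(x)-u^{n-1}(x')}{s}.$$

With (4.5) we conclude that $\lambda-\lambda'\le(M_{n-1}+C\varepsilon_n)\,l$.

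Now let $y$ be arbitrary and $\hat u^n(y,t)>\hat u^n(y,t')$. For any $\lambda'<\lambda$ strictly between these two values, monotonicity gives $t<\xi_\lambda(y)<\xi_{\lambda'}(y)<t'$, so $l\le t'-t$. Letting $\lambda$ and $\lambda'$ tend to the two values proves the first claim. The second follows by summation, since every $M_n$ is finite by (4.4). ∎

*Proof of Theorem 2.5 and end of the proof of Theorem 2.4.* Lemma 4.1 settles the case of constant $u^*$. Otherwise $M_n\le Cn^{1/(2\sigma-1)}$, by (4.4) for $\sigma=1$ and by Proposition 4.5 for $\sigma=2$. Lemma 4.2, (2.4) and Lemma 4.1 give, for $p=1,2$,

$$c\,n^{-2\sigma/(2\sigma-1)}\le\|u^n-u^*\|_p^{2\sigma p}\le C\,r_n\le C\,n^{-2\sigma/(2\sigma-1)}.$$

These are the rates of Theorem 2.5. They also show that, along the iterates, each term on the left of (2.4) is comparable to $r_n$, which is positive and tends to zero. So neither exponent can be lowered. ∎

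## 5. Consequences and examples

Theorem 2.4 turns every estimate for the functional values into an estimate in norm. We give some instances in §§5.1 and 5.2. They are upper bounds, and we do not claim that they are optimal.

### 5.1. Iterated hard shrinkage and acceleration

The method of [5] needs a penalty of superlinear growth, which is obtained there by a quadratic extension. Choose $S_0>\|f\|^2/2$ and $S_1\ge|\int u^*|$; a bound for the latter follows from (2.1) and $\Psi(u^*)\le\Psi(0)$. Let

$$\varphi(x)=\begin{cases}x&0\le x\le S_0,\\ \frac{x^2+S_0^2}{2S_0}&x>S_0,\end{cases}\qquad\qquad\Phi(u)=\begin{cases}\varphi(TV(u))&|\int u|\le S_1,\\ \infty&\text{otherwise.}\end{cases}$$

Starting from $u^0=0$, the generalized conditional gradient method computes

$$v^n\in\operatorname*{argmin}_v\ \langle K^*(Ku^n-f),v\rangle+\Phi(v),$$

$$D_n=\Phi(u^n)-\Phi(v^n)+\langle K^*(Ku^n-f),u^n-v^n\rangle,$$

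and sets $u^{n+1}=u^n+s_n(v^n-u^n)$. Here $s_n=\min\{1,D_n/\|K(v^n-u^n)\|^2\}$, with $s_n=1$ if the denominator vanishes.

**COROLLARY 5.1.** *Under Condition 2.1, these iterates satisfy*

$$\|u^n-u^*\|_p\le C\min\{D_n,1/n\}^{1/(2\sigma p)},\qquad p=1,2.$$

*Proof.* The functional $\Phi$ is proper, convex and lower semicontinuous. By the Poincaré–Sobolev inequality, $\Phi(u)/\|u\|_2\to\infty$ as $\|u\|_2\to\infty$. For such penalties, [5, Lemmas 3.5 and 3.9] state that the excess of $\frac12\|Ku^n-f\|^2+\Phi(u^n)$ over its minimum is at most $D_n$ and at most $C/n$. Since $\Phi\ge TV$ with equality at $u^*$, this excess is at least $r(u^n)$. Apply (2.4). ∎

Thus the rate $n^{-1/2}$ of [5] carries over to the total variation, in $L^1$, if $\sigma=1$. The rate $n^{-1/4}$ in $L^1$ holds for all data.

*Remark 5.2.* After $k$ steps from $u$, the accelerated method of [3] reaches a value of $r$ which is at most $C\|u-u^*\|_2^2/k^2$. Start in $BV(\Omega)$, run the method in rounds of length $2^i$, and begin each round at the best point found so far. By (2.4), the values $\bar r_i$ of $r$ at these points satisfy $\bar r_{i+1}\le C4^{-i}\bar r_i^{1/(2\sigma)}$. Hence $4^{2\sigma i/(2\sigma-1)}\bar r_i$ is bounded. The best value after $n$ steps is therefore $O(n^{-4})$ if $\sigma=1$ and $O(n^{-8/3})$ for all data.

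### 5.2. Regularization

Let $u^\dagger$ satisfy the source condition $K^*\omega\in\partial TV(u^\dagger)$, and let $\|f-Ku^\dagger\|\le\delta\le1$.

**COROLLARY 5.3.** *Under Condition 2.1, the minimizer $u_\delta$ of* (1.1) *with $\alpha=\delta$ satisfies*

$$\|u_\delta-u^\dagger\|_1\le C\delta^{1/4},\qquad\|u_\delta-u^\dagger\|_2\le C\delta^{1/8},$$

*with $C$ independent of $f$ and $\delta$.*

*Proof.* Let $R$ be the Bregman distance at $u^\dagger$. As in [7], the inequality $\Psi(u_\delta)\le\Psi(u^\dagger)$ gives

$$\tfrac12\|Ku_\delta-f\|^2+\delta R(u_\delta)\le\tfrac12\delta^2+\delta\|\omega\|\,\|K(u_\delta-u^\dagger)\|.$$

Hence $\|K(u_\delta-u^\dagger)\|+R(u_\delta)\le C\delta$. Apply Theorem 3.6 with $u^\dagger$ in place of $u^*$, and use $\sigma\le2$. ∎

### 5.3. Both orders occur

Let $K$ be a convolution on $L^2(\Omega)$ which satisfies Condition 2.1. Let $u^*$ be the indicator function of the strip $\{0<x_1<1/2\}$. For an integer $m\ge1$ put

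$$\eta(x)=c_m\sin^{2m-1}(2\pi x_1),\qquad\text{with $c_m$ chosen such that}\quad\int_0^{1/2}\eta\,dx_1=2.$$

Then $\eta$ is the divergence of the field $(z(x_1),0)$ with $z(x_1)=-1+\int_0^{x_1}\eta$. We have $|z|\le1$ and $\int\eta u^*=2=TV(u^*)$, so $\eta\in\partial TV(u^*)$. As a trigonometric polynomial, $\eta$ equals $K^*\omega$ for some $\omega$. Hence $u^*$ is the minimizer for $f=Ku^*+\omega$.

On both edges $\eta=0$ and $\mu_\Gamma=|\partial_1\eta|$. Algorithm 2.3 therefore converges with the exact order $n^{-1/2}$ for $m=1$, and with the exact order $n^{-1/6}$ for every $m\ge2$. Shifting an edge by $t$ gives $R\asymp t^{2m}$, so the Bregman distance alone admits no exponent which is valid for all data.

### 5.4. Smoothness of the kernel is not enough

Let $K$ be the convolution on $L^2(\Omega)$ with $\hat h(k)=\exp(-|k|^{1/3})$. The range of $K^*$ consists of smooth functions and is dense in $C^1$, so only analyticity is missing from Condition 2.1.

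Choose a periodic function $z(x_1)$ of Gevrey class $2$ with $|z|\le1$, such that $z=-1$ on an interval $I_-$ and $z=1$ on an interval $I_+$. Its Fourier coefficients are $O(\exp(-c|k|^{1/2}))$, so $\eta=z'$ equals $K^*\omega$ for some $\omega$. Let $u^*(x_1)$ be continuous, increasing linearly on $I_-$, decreasing linearly on $I_+$, and locally constant elsewhere. As above, $u^*$ is the minimizer for $f=Ku^*+\omega$.

Take a smooth $\chi\ne0$ which is supported in $I_-$ and small in $C^1$, and let

$$u_k=u^*+k^{-1}\chi(x_1)\sin(2\pi kx_1).$$

Then $u_k$ is still increasing on $I_-$, so $R(u_k)=0$. By (3.19), $r(u_k)$ tends to zero faster than every power of $1/k$, whereas $\|u_k-u^*\|_1\asymp1/k$. For this kernel, no error bound of power type holds for these data.

## 6. Conclusion

For total variation deblurring on the two-dimensional torus with an injective analytic blur, we proved an error bound for all data and determined its optimal exponents. For nonconstant minimizers, iterated soft shrinkage with constant step size and Lipschitz initial value has exactly two possible orders in $L^2$, namely $n^{-1/2}$ and $n^{-1/6}$. The lowest eigenvalues of the Jacobi operators of the edges decide between them. The observation of [5] that the order is not governed by the decay of the singular values of $K$ thus extends to this class of total variation problems. The linear convergence known for $\ell^1$-penalties does not extend, because the iterates build up a jump only gradually.

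Our constants come from compactness arguments. They are not explicit, and we do not show that they are uniform in $f$. The lower bound of order $n^{-1/6}$ uses that level lines solve ordinary differential equations, so higher dimensions would need a further argument. The exact orders of the methods in §5.1 also remain open.
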